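# On Two Semantics for Strong Negation in Logic Program Updates: A Correction and a Short Proof

Claude

*Autonomous unpublished manuscript*

## Abstract

Slota, Baláž and Leite define the models of a sequence of programs with strong and default negation in two ways, by a fixpoint equation and by level mappings. Their central theorem states that the two definitions agree.

We show that the theorem is false as printed: a counterexample has two rules. It becomes true, for all sequences of programs, once a literal and its default negation are no longer required to have the same level. We give a short proof of this corrected theorem. We also prove the other theorems of that paper, including early recovery, exactly as stated and for both of the original definitions.

## 1 Introduction

When an answer-set program is updated, a newer rule may override an older rule with a conflicting head. Care is needed to stop a rule from being overridden on circular grounds. For programs without strong negation, this is achieved by the refined dynamic stable models (Alferes et al. 2005) and, equivalently, by the well-supported models (Banti et al. 2005).

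Slota, Baláž and Leite (2014), henceforth SBL, carry both definitions over to programs with strong negation. Their Theorem 3.5 asserts that the resulting *extended RD-semantics* and *extended WS-semantics* coincide. They establish early recovery and other properties for the latter, and use this theorem to transfer them to the former. However, the two semantics can disagree.

**Example 1.1** (Expired report). A report that $p$ holds is stored as a fact. When the report expires, $p$ should become unknown, unless it is known to be false:

$$P_0:\quad p. \qquad\qquad P_1:\quad {\sim}p \leftarrow {\sim}\neg p.$$

No rule derives $\neg p$, so the update should apply and leave the empty model. The extended RD-semantics gives this result. The extended WS-semantics gives no model: to override the fact, it needs $\neg p$ to have a higher level than ${\sim}\neg p$, and it also requires these two levels to be equal.

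The printed theorem therefore cannot be proved. The requirement of equal levels is the only obstacle, and identifying it also shortens the argument. Our contributions are these:

- We prove the equivalence for arbitrary sequences of programs when this requirement is dropped and nothing else is changed. One inclusion of the printed theorem is a special case.
- We give a fixpoint characterisation of the extended WS-semantics as printed.
- We prove SBL's Theorems 3.6, 3.7, 4.1, 4.2 and 5.2 for the printed definitions. Their two early recovery theorems follow from a single recursion.

The method of reading the stages of a monotone operator as levels is not new. It goes back to Fages (1991), was made into a general scheme by Hitzler and Wendt (2005, Sect. 3), and is used by SBL. The saving comes from observing that the well-supportedness conditions, after one word is added, *are* the statement that the operator derives each true literal from the true literals below it. Thus we unfold the operator once, and the only induction mentions no rules. SBL's argument, the only earlier one we know of, unfolds it four times and runs two inductions with case distinctions on rules.

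Sect. 2 recalls the definitions. Sect. 3 contains the equivalence and early recovery, Sect. 4 treats the remaining properties, and Sect. 5 concludes. All proofs are in Appendix A. References to SBL are to the extended version on arXiv.

## 2 Background

### 2.1 Logic Programs

Fix a countable set of atoms. An *objective literal* $l$ is an atom $p$ or its strong negation $\neg p$. A *literal* $L$ is an objective literal $l$ or a *default literal* ${\sim}l$. Double negations of the same kind cancel. The literals *in conflict* with a given one are

$$\overline{l}=\{{\sim}l,\neg l\},\qquad \overline{{\sim}l}=\{l\}.$$

Conflict is a symmetric relation.

A *rule* $\pi$ has a literal $H_\pi$ as its head and a finite set of literals $B_\pi$ as its body. It is a *fact* if $B_\pi=\emptyset$ and a *tautology* if $H_\pi\in B_\pi$. A *program* is a possibly infinite set of rules.

For a set $J$ of objective literals, put $J^*=J\cup\{{\sim}l\mid l\notin J\}$. The literals in $J^*$ are *true* and the others are *false*. A rule is *active* if its body is contained in $J^*$, and *violated* if it is active and its head is false. The set $J$ is an *interpretation* if it never contains both $p$ and $\neg p$. In that case no two true literals are in conflict. An interpretation is a *model* of a program if it violates none of its rules, and a program with a model is *consistent*.

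Let $\mathsf{def}(J)$ consist of the facts $({\sim}l.)$ with $l\notin J$. An interpretation $J$ is a *stable model* of $P$ if $J^*$ is the least set of literals closed under the rules of $P\cup\mathsf{def}(J)$.

For an operator $F$ on sets of literals, we write $F^\omega=\bigcup_{k\ge0}F^k(\emptyset)$.

### 2.2 Level Mappings

In this paper a *level mapping* is any function $\ell$ from literals to positive integers. It is *tied* if $\ell({\sim}l)=\ell(l)$ for all $l$. It is *atomic* if the level of a literal depends only on its atom. The least and greatest levels in a finite set $S$ are $\ell^\downarrow(S)$ and $\ell^\uparrow(S)$, with $\ell^\uparrow(\emptyset)=0$. Given $J$ and $\ell$, put

$$J_{<k}=\{L\in J^*\mid \ell(L)<k\}.$$

For $k\geq 1$, the inclusion $B_\pi\subseteq J_{<k}$ says that $\pi$ is active and $\ell^\uparrow(B_\pi)<k$.

SBL admit only tied mappings. Their clause is misprinted as $\ell({\sim}l)=\ell(p)$, and we read it as their proofs do. They also allow level $0$. This makes no difference, because adding $1$ to all levels preserves every inequality $\ell(L)>\ell^\uparrow(B)$.

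### 2.3 Rule Updates

A *dynamic logic program* (DLP) is a finite sequence $\mathbf P=\langle P_i\rangle_{i<n}$ of programs. Given a set of literals $S$, a rule $\sigma\in P_j$ *rejects* $\pi\in P_i$ if

$$j>i,\qquad H_\sigma\in\overline{H_\pi},\qquad B_\sigma\subseteq S.$$

The *remainder* $\mathsf{rem}(S)$ is the set of rules that have an unrejected occurrence in $\mathbf P$. It is antitone in $S$. SBL use a multiset, but their definitions depend only on membership in it.

**Definition 2.1** (Extended RD-semantics; SBL, Def. 3.3). For an interpretation $J$, let $T(S)$ be the set of literals $L$ such that

1. some rule in $\mathsf{rem}(J^*)\cup\mathsf{def}(J)$ has head $L$ and body contained in $S$;
2. no active rule in $\mathsf{rem}(S)$ has its head in $\overline L$.

Then $J\in[\![\mathbf P]\!]^\neg_{\mathsf{RD}}$ if and only if $T^\omega=J^*$.

The operator $T$ is monotone because $\mathsf{rem}$ is antitone.

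**Definition 2.2** (Extended WS-semantics; SBL, Def. 3.4). An interpretation $J$ belongs to $[\![\mathbf P]\!]^\neg_{\mathsf{WS}}$ if and only if the following hold for some tied level mapping $\ell$:

- **(W1)** $\pi\notin\mathsf{rem}(J_{<\ell(L)})$ for every violated rule $\pi$ and every $L\in\overline{H_\pi}$.
- **(W2)** Every $l\in J$ is the head of a rule in $\mathsf{rem}(J^*)$ whose body is contained in $J_{<\ell(l)}$.

In SBL's wording, the first condition asks that every occurrence of a violated rule $\pi$ be followed, in a later component, by an active rule $\sigma$ with $H_\sigma\in\overline{H_\pi}$ and $\ell^\downarrow(\overline{H_\pi})>\ell^\uparrow(B_\sigma)$. This is the instance of (W1) in which $L$ has least level. It implies the other instances because $\mathsf{rem}$ is antitone.

Finally, we recall the original semantics for a DLP without strong negation. Given $J$ and an atomic $\ell$, call an active rule $\sigma$ *well-supporting* if $\ell(H_\sigma)>\ell^\uparrow(B_\sigma)$. Delete each occurrence of a rule $\pi$ for which a later component contains a well-supporting rule with head ${\sim}H_\pi$. Then $J\in[\![\mathbf P]\!]_{\mathsf{WS}}$ if, for some such $\ell$, no undeleted rule is violated and every $l\in J$ is the head of an undeleted well-supporting rule.

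Banti et al. (2005) proved that, for every DLP without strong negation, $[\![\mathbf P]\!]_{\mathsf{WS}}$ equals the set $[\![\mathbf P]\!]_{\mathsf{RD}}$ of refined dynamic stable models. We use this only for the last equality in Theorem 3.4.

## 3 Relating the Two Semantics

We first record that the printed equivalence fails.

**Proposition 3.1.** *For the DLP $\mathbf P$ of Example 1.1, the empty interpretation belongs to $[\![\mathbf P]\!]^\neg_{\mathsf{RD}}$, whereas $[\![\mathbf P]\!]^\neg_{\mathsf{WS}}$ has no elements.*

The faulty step is in SBL's proof of $[\![\mathbf P]\!]^\neg_{\mathsf{RD}}\subseteq[\![\mathbf P]\!]^\neg_{\mathsf{WS}}$. It assumes that, for a violated rule $\pi$, the least level in $\overline{H_\pi}$ is attained at a true literal. In the example, their mapping gives level $2$ to the true literal ${\sim}p$ and level $1$ to the false literal $\neg p$. This suggests adding one word to (W1):

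- **(W1′)** $\pi\notin\mathsf{rem}(J_{<\ell(L)})$ for every violated rule $\pi$ and every *true* $L\in\overline{H_\pi}$.

Our main theorem shows that this change restores the equivalence, and that keeping (W1) while dropping the tie has the same effect.

**Theorem 3.2** (Corrected equivalence). *For every DLP $\mathbf P$ and interpretation $J$, the following are equivalent:*

- *(i) $J\in[\![\mathbf P]\!]^\neg_{\mathsf{RD}}$;*
- *(ii) (W1′) and (W2) hold for some tied level mapping;*
- *(iii) (W1) and (W2) hold for some level mapping.*

*In particular, $[\![\mathbf P]\!]^\neg_{\mathsf{WS}}\subseteq[\![\mathbf P]\!]^\neg_{\mathsf{RD}}$.*

One may instead keep Definition 2.2 and adjust the operator. Put

$$\widehat T(S)=T(S)\setminus\{{\sim}l\mid \mathsf{rem}(S)\text{ contains a violated rule with head }\neg l\}.$$

**Theorem 3.3.** *For every DLP $\mathbf P$ and interpretation $J$, we have $J\in[\![\mathbf P]\!]^\neg_{\mathsf{WS}}$ if and only if $\widehat T^{\,\omega}=J^*$.*

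All remaining results concern Definitions 2.1 and 2.2 without modification. In the absence of strong negation, the discrepancy disappears.

**Theorem 3.4** (SBL, Thm. 3.6). *If $\mathbf P$ contains no strong negation, then*

$$[\![\mathbf P]\!]^\neg_{\mathsf{WS}}=[\![\mathbf P]\!]^\neg_{\mathsf{RD}}=[\![\mathbf P]\!]_{\mathsf{WS}}=[\![\mathbf P]\!]_{\mathsf{RD}}.$$

It also disappears under the hypotheses of early recovery. A DLP is *acyclic* if some atomic $\ell$ satisfies $\ell(H_\pi)>\ell^\uparrow(B_\pi)$ for all its rules. *All its conflicts are solved* if, whenever two rules in one component have conflicting heads, a later component contains a fact whose head conflicts with one of those heads. SBL formulate two principles.

**Early recovery.** If $P$ and $U$ are sets of facts, $U$ is consistent, and every conflict in $P$ is solved in this way by a fact of $U$, then $\langle P,U\rangle$ has a model.

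**Generalised early recovery.** Every acyclic DLP in which all conflicts are solved has a model.

**Theorem 3.5** (cf. SBL, Thms. 3.7 and 5.2). *If $\mathbf P$ is acyclic and all its conflicts are solved, then $[\![\mathbf P]\!]^\neg_{\mathsf{RD}}$ and $[\![\mathbf P]\!]^\neg_{\mathsf{WS}}$ consist of the same single interpretation. Hence both semantics satisfy both principles.*

## 4 Properties

SBL derive the properties in Table 1 for the extended RD-semantics from the printed equivalence, so these need a new justification. Theorem 3.2 provides one. Both semantics are given by (W1) and (W2), and they differ only in the level mappings allowed. An argument about a fixed level mapping therefore applies to both.

**Table 1.** The properties considered by SBL.

| Property | Statement |
|---|---|
| Generalisation of stable models | The models of $\langle P\rangle$ are the stable models of $P$. |
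| Primacy of new information | No model violates a rule of the last component. |
| Fact update | A sequence of consistent sets of facts has exactly one model. It consists of those $l$ such that some component contains $(l.)$ and no later one contains $(\neg l.)$ or $({\sim}l.)$. |
| Support | Every element of a model is the head of an active rule. |
| Idempotence | $\langle P,P\rangle$ and $\langle P\rangle$ have the same models. |
| Absorption | $\langle P,U,U\rangle$ and $\langle P,U\rangle$ have the same models. |
| Augmentation | If $U\subseteq V$, then $\langle P,U,V\rangle$ and $\langle P,V\rangle$ have the same models. |
| Non-interference | If $U$ and $V$ share no atom, then $\langle P,U,V\rangle$ and $\langle P,V,U\rangle$ have the same models. |
| Immunity to empty updates | Deleting an empty component does not change the models. |
| Immunity to tautologies | Adding tautologies to components does not change the models. |
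| Causal rejection | If a model violates $\pi\in P_i$, then some $P_j$ with $j>i$ contains an active rule with head in $\overline{H_\pi}$. |

**Theorem 4.1** (SBL, Thm. 4.1). *Both semantics have every property in Table 1.*

Their complexity is also the same.

**Theorem 4.2** (cf. SBL, Thm. 4.2). *For finite DLPs and either semantics, existence of a model is NP-complete, and truth of a given literal in all models is coNP-complete.*

## 5 Concluding Remarks

The two semantics of SBL differ in one respect. The extended RD-semantics requires a violated rule to be rejected before any true literal in conflict with its head is derived. The extended WS-semantics also takes into account the levels of false conflicting literals. When levels are tied, this constrains true default literals that take no part in the conflict.

Theorems 3.2 and 3.3 give each semantics both kinds of definition. Example 1.1 favours the extended RD-semantics, so we suggest keeping it and dropping the tie. Either choice retains early recovery, the properties in Table 1 and the complexity bounds.

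## A Proofs

### A.1 The Equivalence

Fix an interpretation $J$. A level mapping $\ell$ *ranks* an operator $F$ if $L\in F(J_{<\ell(L)})$ for every true literal $L$. The following lemma is the standard correspondence between stages and levels.

**Lemma A.1.** *Let $F$ be a monotone operator on sets of literals.*

- *(a) If $F^\omega=J^*$, then some tied level mapping ranks $F$.*
- *(b) If some level mapping ranks $F$ and $F(J^*)\subseteq J^*$, then $F^\omega=J^*$.*

*Proof.* (a) Exactly one of $L$ and ${\sim}L$ is true. For true $L$, give both of them the least $k$ such that $L\in F^k(\emptyset)$ as their level. Then $F^{k-1}(\emptyset)\subseteq J_{<k}$, so $L\in F(J_{<k})$.

(b) We have $J_{<1}=\emptyset$, and ranking and monotonicity give $J_{<k+1}\subseteq F(J_{<k})$. By induction, $J_{<k+1}\subseteq F^k(\emptyset)\subseteq J^*$ for all $k\ge0$. Take the union over $k$. ∎

**Proof of Theorem 3.2.** Read Definition 2.1 for a true literal $L$ and $S=J_{<\ell(L)}$. Its first clause holds for default literals because of $\mathsf{def}(J)$, and for objective literals it is (W2). Its second clause is (W1′), since an active rule whose head conflicts with a true literal is violated. Thus

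$$\ell\text{ ranks }T\iff\text{(W1′) and (W2) hold.}\tag{1}$$

(i)⇒(ii). Apply Lemma A.1(a) and (1).

(ii)⇒(iii). Give every false objective literal $l$ the level of ${\sim}\neg l$. Conditions (W1′) and (W2) still hold, as they involve only the levels of true literals. If $\pi$ is violated, then ${\sim}H_\pi$ is true, so a false $L\in\overline{H_\pi}$ can only be $\neg H_\pi$. This literal now has the level of ${\sim}H_\pi$, so (W1′) gives (W1).

(iii)⇒(i). By (1), $\ell$ ranks $T$. Since $\mathsf{rem}$ is antitone, (W1) implies that

$$\mathsf{rem}(J^*)\text{ contains no violated rule.}\tag{2}$$

Hence $T(J^*)\subseteq J^*$, and Lemma A.1(b) applies. ∎

### A.2 The Printed WS-semantics

**Proof of Proposition 3.1.** Let $J=\emptyset$, so that $J^*$ consists of all default literals. The fact $(p.)$ belongs to $\mathsf{rem}(S)$ exactly when ${\sim}\neg p\notin S$. Therefore

$$T(\emptyset)=J^*\setminus\{{\sim}p\},\qquad T^2(\emptyset)=J^*=T(J^*),$$

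and $J$ is an extended RD-model.

By (W2), an extended WS-model is $\{p\}$ or $\emptyset$. The first violates the rule of $P_1$, which cannot be rejected. The second violates $(p.)$, so (W1) requires

$$\ell({\sim}\neg p)<\ell(\neg p)\quad\text{and}\quad\ell({\sim}\neg p)<\ell({\sim}p).$$

The first inequality is impossible for tied $\ell$. (If SBL's misprinted clause is taken literally, with $p$ the atom of $l$, the second is impossible.) ∎

**Proof of Theorem 3.3.** The operator $\widehat T$ is monotone, since the set removed from $T(S)$ is antitone in $S$. Let $\ell$ be tied. The instances of (W1) missing from (W1′) are those in which $L$ is a false objective literal $l$ and $H_\pi=\neg l$. They say that, for each true ${\sim}l$, the set $\mathsf{rem}(J_{<\ell({\sim}l)})$ contains no violated rule with head $\neg l$.

By (1), it follows that $\ell$ ranks $\widehat T$ exactly when (W1) and (W2) hold. In that case (2) gives $\widehat T(J^*)\subseteq T(J^*)\subseteq J^*$. Both directions now follow from Lemma A.1. ∎

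**Proof of Theorem 3.4.** For atomic $\ell$, both (W1) and the first condition of the original WS-semantics say:

- (a) every occurrence of a violated rule $\pi$ is followed, in a later component, by a well-supporting rule with head ${\sim}H_\pi$.

Given (a), both (W2) and the second original condition are equivalent to:

- (b) every $l\in J$ is the head of a well-supporting rule.

Each clearly implies (b). For the converse we use a maximality argument, as SBL do. Take a well-supporting rule for $l$ in the last component that contains one. A later active rule with head ${\sim}l$ would be violated, and (a) would give a still later well-supporting rule for $l$. So the chosen rule is neither rejected with respect to $J^*$ nor deleted.

Conditions (a) and (b) survive adding $1$ to all levels, so level $0$ is immaterial here too. Atomic mappings are tied, whence

$$[\![\mathbf P]\!]_{\mathsf{WS}}\subseteq[\![\mathbf P]\!]^\neg_{\mathsf{WS}}\subseteq[\![\mathbf P]\!]^\neg_{\mathsf{RD}}.$$

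Conversely, let $J\in[\![\mathbf P]\!]^\neg_{\mathsf{RD}}$ and take $\ell$ from Theorem 3.2(ii). By (W2), $J$ contains only atoms. Hence the levels of $\neg p$ and ${\sim}\neg p$ play no role in (W1′) or (W2), and we may reset them to $\ell(p)$. Now $\ell$ is atomic, so all literals in $\overline{H_\pi}$ have the same level, and (W1′) gives (W1). Thus (a) and (b) hold, and $J\in[\![\mathbf P]\!]_{\mathsf{WS}}$.

The last equality is the result of Banti et al. quoted in Sect. 2.3. ∎

### A.3 Early Recovery

SBL construct the model as the limit of a sequence, with two lemmas to show that the sequence stabilises. We define the same set directly, by the recursion on levels familiar from acyclic programs (Apt and Bezem 1991).

**Proof of Theorem 3.5.** Let $\ell$ witness acyclicity. Consider the following condition on a set $J$ of objective literals:

$$l\in J\iff l\text{ is the head of an active rule in }\mathsf{rem}(J^*).\tag{3}$$

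The right-hand side depends only on the bodies of rules with heads in $\{l\}\cup\overline l$. All literals in those bodies have levels below $\ell(l)$. So (3) defines exactly one set $J$, by recursion on levels. Every extended RD-model satisfies (3), by Theorem 3.2(iii) and (2). It therefore suffices to show that this $J$ is an extended WS-model.

No two active rules in $\mathsf{rem}(J^*)$ have conflicting heads. Otherwise, take an unrejected occurrence of each. If these lie in different components, the later rejects the earlier. If they lie in the same component, a later fact rejects one of them. Both cases are contradictions.

By (3), it follows that $J$ is an interpretation. It also follows that no rule in $\mathsf{rem}(J^*)$ is violated: an active one with head $l$ puts $l$ in $J$, and an active one with head ${\sim}l$ keeps $l$ out of $J$.

By acyclicity, every active rule $\sigma$ has $B_\sigma\subseteq J_{<\ell(H_\sigma)}$. With (3), this gives (W2). Each occurrence of a violated rule $\pi$ is rejected by an active $\sigma$, and $\ell(H_\sigma)=\ell(L)$ for all $L\in\overline{H_\pi}$. This gives (W1).

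The basic principle is a special case of the generalised one. A sequence of sets of facts is acyclic with all levels equal to $1$, and a consistent set of facts has no conflicting heads. ∎

### A.4 Further Properties

**Proof of Theorem 4.1.** By Theorem 3.2, we may argue with (W1) and (W2) for both semantics. The invariance arguments below follow those of SBL.

*Generalisation of stable models.* For $\langle P\rangle$, we have $\mathsf{rem}(S)=P$ for all $S$. Put

$$F(S)=\{H_\pi\mid \pi\in P\cup\mathsf{def}(J),\ B_\pi\subseteq S\}.$$

Since bodies are finite, $F^\omega$ is the least set closed under these rules. Thus $J$ is stable exactly when $F^\omega=J^*$, and in that case $F(J^*)\subseteq J^*$. Now (W1) says that $F(J^*)\subseteq J^*$, and (W2) says that $\ell$ ranks $F$. Lemma A.1 gives the claim for tied and for arbitrary mappings.

*Support, causal rejection and primacy.* The first follows from (W2), and the other two from (2).

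*Fact update.* Theorem 3.5 applies, and (3) describes the required model.

*Idempotence, absorption and augmentation.* In each case we delete the penultimate component, which is contained in the last. Its rules remain unrejected in the last component, and they reject the same earlier rules from there. So the function $\mathsf{rem}$ is unchanged, and with it (W1) and (W2).

*Non-interference and immunity to empty updates.* Conflicting heads share an atom. Hence $\mathsf{rem}$ is unchanged by exchanging adjacent components with no atom in common. It is also unchanged by deleting an empty component.

*Immunity to tautologies.* A tautology is never violated. For a violated rule $\pi$, condition (W1) amounts to rejection with respect to $J_{<k}$, where $k=\ell^\downarrow(\overline{H_\pi})$. A rule $\sigma$ that rejects $\pi$ in this way has $\ell(H_\sigma)\ge k$ and $B_\sigma\subseteq J_{<k}$, so it is not a tautology. Thus (W1) is unaffected.

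Likewise, a rule witnessing (W2) for $l$ is not a tautology. Nor can a tautology reject it with respect to $J^*$: an active tautology has a true head, which cannot conflict with the true literal $l$. Thus (W2) is unaffected. ∎

**Proof of Theorem 4.2.** Suppose that $N$ atoms occur in $\mathbf P$. By (W2), a model contains only literals over these atoms. Conditions (W1) and (W2) depend only on the relative order of the levels of the $4N$ literals over them. We can therefore guess $J$ and levels in $\{1,\dots,4N\}$, tied if required, and check both conditions in polynomial time. We can also check whether a given literal is false in $J$. This gives both upper bounds.

Existence of a stable model is NP-complete for finite propositional programs with atoms as heads and no strong negation (Marek and Truszczyński 1991). By Theorem 4.1, this problem reduces to existence of a model of $\langle P\rangle$. Finally, an atom not occurring in $P$ is true in all models of $\langle P\rangle$ exactly when there are none, which gives coNP-hardness. ∎
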